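# A Short Proof of the Convergence Rates in Functional Partial Linear Composite Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives an elementary proof of the convergence rates stated by Yu, Zhang and Du (2017) for composite quantile regression with functional principal components and regression splines. A volume comparison locates the estimator from Hoeffding's inequality at single parameter values, so that no uniform bound on the criterion is needed. Neither eigenfunction expansions nor eigenvalue spacings are used. We assume fourth moments, polynomial decay of the eigenvalues and slope coefficients, Hölder smoothness, density bounds and a non-collinearity condition. The last is a weakened form of the original condition, which cannot hold as printed. The nonparametric function is estimated up to the constant that it shares with the intercepts, and a normalization removes this constant.

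**Keywords:** functional data analysis; composite quantile regression; spline estimate; random convex function; convergence rate

**2010 Mathematics Subject Classification:** 62G08

## §1. Introduction

When a covariate is a curve, it is usual to regress on its leading estimated principal component scores. The regressors then depend on the whole sample, and their number grows with its size. Hall and Horowitz [1] obtained minimax rates for this method in mean regression, and Kato [2] did so in quantile regression. Yu, Zhang and Du [3] added a nonparametric function of a scalar covariate and adopted the composite quantile loss of Zou and Yuan [4]. Their main result, Theorem 2 of [3], gives rates for both unknown functions. Related semiparametric models are treated in [5, 6].

The proofs in [2, 3] have two technical parts. One is a bound on the random criterion that holds uniformly over a ball of growing dimension. For this, [3] uses a covering and Bernstein's inequality, and [2] uses conditional maximal inequalities. Convexity arguments such as those of Hjort and Pollard [7] and van de Geer [8] reduce a global problem to a local one, but still require such a uniform bound. In [8] it comes from the symmetrization, contraction and concentration theorems. The other part is a comparison of each estimated eigenfunction with its population version, under a condition on eigenvalue spacings.

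We remove both parts. If a convex criterion is small on most of a ball and has a distant minimizer, then it is small on a distant half-size copy of that set. By Fubini's theorem, pointwise tail bounds already make this unlikely. We also center the criterion at the projection of the true slope on the *estimated* principal subspace, so that eigenfunctions need not be compared. Apart from elementary moment inequalities, we quote only Hoeffding's inequality, Weyl's eigenvalue inequality and three textbook properties of B-splines.

Several ingredients have precedents. Shrinking a convex set toward a point and comparing volumes is a classical step in the analysis of the center of gravity method [9, Section 2.1], although we do not know of its earlier use in the form of Lemma 5 below. Empirical spectral projections and the regularized covariance operator are used by Hucker and Wahl [10] for least squares with sub-Gaussian covariates. The commutation identity in Lemma 7 is the one behind the theorem of Davis and Kahan [11]. Obtaining curvature of the quantile risk from a comparison of moments follows Belloni and Chernozhukov [12].

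Two points in the statement of [3] need correction. The criterion determines the spline only up to a constant, and the printed condition C7 is incompatible with the other conditions. We prove the stated rates over the whole range of smoothness parameters, with the constant accounted for and with C7 replaced by a weaker condition that can be satisfied.

Sections 2 and 3 recall the model and the estimator. Section 4 states the conditions and results, and the Appendix contains the proofs. For computation and numerical examples we refer to [3].

## §2. Functional Partial Linear Regression Model

Let $H=L^2([0,1])$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We observe independent copies $(X_i,Z_i,Y_i)$, $i=1,\ldots,n$, of $(X,Z,Y)$, where

$$Y=\langle X,\beta_0\rangle+g_0(Z)+\epsilon. \tag{1}$$

Here $X$ is a centered random element of $H$, $Z\in[0,1]$ and $\beta_0\in H$. The error $\epsilon$ is independent of $(X,Z)$ and has median zero, distribution function $F_\epsilon$ and density $f_\epsilon$. No moment of $\epsilon$ is required.

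The covariance operator $\Gamma=\mathsf E(X\otimes X)$ is positive definite, with eigenvalues $\lambda_1\geqslant\lambda_2\geqslant\cdots>0$ and orthonormal eigenbasis $\{v_j\}$. Put $\xi_j=\langle X,v_j\rangle$ and $\beta_{0j}=\langle\beta_0,v_j\rangle$.

## §3. Estimation Method

Let $(\widehat\lambda_j,\widehat v_j)$ be the ordered eigenpairs of $\widehat\Gamma=n^{-1}\sum_iX_i\otimes X_i$, and let $H_m=\operatorname{span}(\widehat v_1,\ldots,\widehat v_m)$. Let $S_N$ be the $N$-dimensional space of splines of fixed degree $l$ on $[0,1]$, with normalized B-spline basis $\boldsymbol\pi=(\pi_1,\ldots,\pi_N)^{\mathsf T}$. We adopt the usual conventions, implicit in the spline estimates of [3]: the ratio of the largest to the smallest knot spacing is bounded, and $l$ is at least the integer $p$ in C4 below.

Fix $0<\tau_1<\cdots<\tau_K<1$, let $b_{0k}$ be the $\tau_k$ quantile of $\epsilon$, and put $\rho_\tau(x)=x\{\tau-I(x<0)\}$. The estimator $(\widehat b_1,\ldots,\widehat b_K,\widehat\beta,\widehat g)$ is any minimizer over $\mathbb R^K\times H_m\times S_N$ of

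$$\sum_{k=1}^K\sum_{i=1}^n\rho_{\tau_k}\big(Y_i-b_k-\langle X_i,\beta\rangle-g(Z_i)\big). \tag{2}$$

A minimizer exists, since this is a feasible linear program bounded below.

The space $S_N$ contains the constants. Hence (2) is unchanged when a constant is added to $g$ and subtracted from every $b_k$, and no rate can hold for $\widehat g$ until this constant is fixed. We therefore bound the error of the sums $\widehat g+\widehat b_k$, which do not depend on it. The rate for $\widehat g$ itself then follows under any normalization

$$\sum_{k=1}^K\theta_k\widehat b_k=\sum_{k=1}^K\theta_kb_{0k},\qquad\text{with fixed weights satisfying }\sum_{k=1}^K\theta_k=1. \tag{3}$$

Every minimizer has exactly one shift that satisfies (3), and the shift is computable when the right side is known. In particular, if some $\tau_k=1/2$, as in all the numerical work of [3], one simply sets that $\widehat b_k=0$.

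## §4. Asymptotic Results

The letters $c$ and $C$ denote positive constants that may change from line to line, and $|\cdot|$ is the Euclidean norm. We write $a_n\sim b_n$ if $c\leqslant a_n/b_n\leqslant C$. Let $\boldsymbol U$ be the $n\times m$ matrix of scores $\langle X_i,\widehat v_j\rangle$, let $\boldsymbol P$ be the orthogonal projection of $\mathbb R^n$ onto $\{(s(Z_i))_{i\leqslant n}:s\in S_N\}$, and put $\boldsymbol\Lambda_n=\boldsymbol U^{\mathsf T}(\boldsymbol I-\boldsymbol P)\boldsymbol U$. The conditions are as follows.

**C1.** $\mathsf E\|X\|^4\leqslant C$, and $\mathsf E\xi_j^4\leqslant C\lambda_j^2$ for all $j$.

**C2.** $cj^{-a}\leqslant\lambda_j\leqslant Cj^{-a}$ for all $j$, where $a>1$.

**C3.** $|\beta_{0j}|\leqslant Cj^{-b}$ for all $j$, where $b>a/2+1$.

**C4.** The derivative $g_0^{(p)}$ is Hölder continuous of order $\nu\in(0,1]$, and $r=p+\nu\geqslant1$.

**C5.** $Z$ has a density lying between $c$ and $C$ on $[0,1]$.

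**C6.** $f_\epsilon\leqslant C$ everywhere, and $f_\epsilon\geqslant c$ in a neighborhood of each $b_{0k}$.

**C7′.** For some $\gamma>0$, the matrix $\boldsymbol\Lambda_n-\gamma\boldsymbol U^{\mathsf T}\boldsymbol U$ is positive semidefinite with probability tending to one.

**Remark 1** Each condition follows from the corresponding one in [3]. We have dropped the spacing requirement from C2 and the differentiability requirement from C6.

Condition C7 of [3] asks that the eigenvalues of $\boldsymbol\Lambda_n/n$ stay away from zero and infinity. Now $\boldsymbol U^{\mathsf T}\boldsymbol U/n=\operatorname{diag}(\widehat\lambda_1,\ldots,\widehat\lambda_m)$, and $\sum_j\widehat\lambda_j\to\mathsf E\|X\|^2$ almost surely. Thus C7 implies C7′. The same facts give $\lambda_{\min}(\boldsymbol\Lambda_n/n)\leqslant\widehat\lambda_m=O_p(1/m)$, so C7 cannot hold literally when $m\to\infty$. Condition C7′ is what C7 becomes when the scores are standardized by $\widehat\lambda_j^{1/2}$. Proposition 4 shows that it holds for a broad class of designs.

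**Theorem 2** Assume C1–C6 and C7′, and let $m\sim n^{1/(a+2b)}$ and $N\sim n^{1/(2r+1)}$. Then, for any minimizer of (2) and each $k$,

$$\|\widehat\beta-\beta_0\|^2=O_p\big(n^{-(2b-1)/(a+2b)}\big)+O_p\big(n^{-2b/(a+2b)+1/(2r+1)}\big),$$

$$\|\widehat g+\widehat b_k-g_0-b_{0k}\|^2=O_p\big(n^{-2r/(2r+1)}\big)+O_p\big(n^{-(a+2b-1)/(a+2b)}\big).$$

More generally, put $\delta_n^2=(m+N)/n+m^{1-a-2b}+N^{-2r}$. Under the same conditions, for any $m,N\to\infty$ such that

$$m^{2a}/n\to0,\qquad(m^2+N)\delta_n^2\to0, \tag{4}$$

we have

$$\|\widehat\beta-\beta_0\|^2=O_p(m^a\delta_n^2),\qquad\|\widehat g+\widehat b_k-g_0-b_{0k}\|^2=O_p(\delta_n^2). \tag{5}$$

Under the normalization (3), the bounds for $\widehat g+\widehat b_k-g_0-b_{0k}$ also hold for $\widehat g-g_0$.

The next statement contains Corollaries 3–5 of [3].

**Corollary 3** Assume C1–C6, C7′, (3) and $r>a+1/2$. Put $\zeta=\min(2r+1,a+2b)$. If $m\sim N\sim n^{1/\zeta}$, then

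$$\|\widehat\beta-\beta_0\|^2=O_p\big(n^{-(\zeta-1-a)/\zeta}\big),\qquad\|\widehat g-g_0\|^2=O_p\big(n^{-(\zeta-1)/\zeta}\big).$$

The following criterion for C7′ is not used in the proof of Theorem 2.

**Proposition 4** Assume C1, C2, C5 and (4). Suppose that, for some $\gamma_0>0$,

$$\mathsf E\,\mathsf{Var}(\langle X,u\rangle\mid Z)\geqslant\gamma_0\mathsf{Var}\langle X,u\rangle\qquad\text{for all }u\in H.$$

Then C7′ holds. In particular, it holds if $X$ and $Z$ are independent.

## Appendix: Proof of Theorems

We use the following standard facts.

*B-splines* [13, 14]. The functions $\pi_j$ are nonnegative and sum to one, so $|\boldsymbol\pi(z)|\leqslant1$. For $\boldsymbol\alpha\in\mathbb R^N$, we have $c|\boldsymbol\alpha|^2/N\leqslant\|\boldsymbol\alpha^{\mathsf T}\boldsymbol\pi\|^2\leqslant C|\boldsymbol\alpha|^2/N$. Under C4, there is $g^*\in S_N$ with $\sup|g^*-g_0|\leqslant CN^{-r}$.

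*Hoeffding's inequality* [15]. If $G$ is a sum of independent variables bounded in absolute value by $\ell_1,\ldots,\ell_n$, then for $x>0$ each of $\mathsf P\{\pm(G-\mathsf EG)\geqslant x\}$ is at most $\exp\{-x^2/(2\sum_i\ell_i^2)\}$.

*Weyl's inequality.* With $\Delta=\widehat\Gamma-\Gamma$, we have $|\widehat\lambda_j-\lambda_j|\leqslant\|\Delta\|_{\rm op}$ for all $j$.

The first lemma takes the place of uniform bounds on the criterion.

**Lemma 5** Let $L$ be a random real-valued convex function on a $d$-dimensional normed space. Let $R>0$, $0<\eta\leqslant1/2$ and $t\in\mathbb R$. Suppose that, for each fixed $h$,

$$\mathsf P\{L(h)>t\}\leqslant p_0\quad\text{if }\|h\|\leqslant\eta R,\qquad\qquad\mathsf P\{L(h)\leqslant t\}\leqslant p_0\quad\text{if }R/4\leqslant\|h\|\leqslant R.$$

Then, with probability at least $1-p_0\{1+(2/\eta)^d\}$, every minimizer of $L$ has norm less than $R$.

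**Proof of Lemma 5** Consider the ball $B=\{\|h\|\leqslant\eta R\}$, the shell $A=\{R/4\leqslant\|h\|\leqslant R\}$ and the random convex set $S=\{L\leqslant t\}$. Suppose that some minimizer has norm at least $R$. We claim that

$$\operatorname{vol}(S\cap B)\leqslant2^d\operatorname{vol}(S\cap A).$$

This is trivial if $S\cap B$ is empty. Otherwise $S$ contains both a point of $B$ and the minimizer, and hence a point $h^*$ of norm exactly $R$. The set $\{(h^*+h)/2:h\in S\cap B\}$ lies in $S$ by convexity and in $A$ by the triangle inequality. Its volume is $2^{-d}\operatorname{vol}(S\cap B)$, which proves the claim.

Thus a minimizer of norm at least $R$ forces

$$D:=\operatorname{vol}(B\setminus S)+2^d\operatorname{vol}(S\cap A)\geqslant\operatorname{vol}(B).$$

Since $\operatorname{vol}(A)\leqslant\eta^{-d}\operatorname{vol}(B)$, Fubini's theorem gives $\mathsf ED\leqslant p_0\{1+(2/\eta)^d\}\operatorname{vol}(B)$. Markov's inequality completes the proof. □

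The next two lemmas involve only the design $T_n=\{(X_i,Z_i)\}_{i\leqslant n}$. For a vector or an array, $\|\cdot\|_n$ denotes the root mean square of its entries. We write $\|\langle X,u\rangle\|_n$ and $\|s(Z)\|_n$ for the norms of the vectors of sample values. In particular, $\|\langle X,u\rangle\|_n^2=\langle u,\widehat\Gamma u\rangle$.

**Lemma 6** Assume C1, C2, C5, C7′ and (4). There is a function $\kappa_n=O_p(m^2+N)$ of $T_n$ such that the following holds with probability tending to one. For all $u\in H_m$ and $s\in S_N$, the vector with entries $\varphi_i=\langle X_i,u\rangle+s(Z_i)$ satisfies

$$\lambda_m\|u\|^2+\|s\|^2\leqslant C\|\varphi\|_n^2,\qquad\frac1n\sum_{i=1}^n\varphi_i^4\leqslant\kappa_n\|\varphi\|_n^4. \tag{6}$$

**Proof of Lemma 6** For independent copies $W_i$ of a random element $W$ of a Hilbert space, the formula for the variance of a mean, in the Hilbert–Schmidt norm, gives

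$$\mathsf E\Big\|\frac1n\sum_{i=1}^nW_i\otimes W_i-\mathsf E(W\otimes W)\Big\|_{\rm op}^2\leqslant\frac{\mathsf E\|W\|^4}{n}. \tag{7}$$

Take $W=X$ and then $W=\boldsymbol\pi(Z)$. Both deviations are $O_p(n^{-1/2})$, which by (4) is both $o_p(\lambda_m)$ and $o_p(1/N)$. By C5, the smallest eigenvalue of $\mathsf E\,\boldsymbol\pi(Z)\boldsymbol\pi(Z)^{\mathsf T}$ is at least $c/N$. Hence, with probability tending to one,

$$\|\Delta\|_{\rm op}\leqslant\lambda_m/2,\qquad\lambda_m/2\leqslant\widehat\lambda_m\leqslant2\lambda_m, \tag{8}$$

and, for all $u\in H_m$ and $s=\boldsymbol\alpha^{\mathsf T}\boldsymbol\pi$,

$$\lambda_m\|u\|^2\leqslant2\|\langle X,u\rangle\|_n^2,\qquad|\boldsymbol\alpha|^2/N\leqslant C\|s(Z)\|_n^2. \tag{9}$$

On this event we also have

$$\langle u,\Gamma u\rangle+\lambda_m\|u\|^2\leqslant\langle u,\widehat\Gamma u\rangle+\tfrac32\lambda_m\|u\|^2\leqslant4\|\langle X,u\rangle\|_n^2. \tag{10}$$

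The matrix inequality in C7′ says exactly that $\|\varphi\|_n^2\geqslant\gamma\|\langle X,u\rangle\|_n^2$ for all $u\in H_m$ and $s\in S_N$. By the triangle inequality,

$$\|\langle X,u\rangle\|_n+\|s(Z)\|_n\leqslant C\|\varphi\|_n. \tag{11}$$

Together with (9), this gives the first bound in (6).

For the second, put $\chi_i=\sum_{j\geqslant1}\langle X_i,v_j\rangle^2/(\lambda_j+\lambda_m)$. Minkowski's inequality, C1 and C2 give

$$(\mathsf E\chi_i^2)^{1/2}\leqslant C\sum_{j\geqslant1}\frac{\lambda_j}{\lambda_j+\lambda_m}\leqslant C\Big(m+\lambda_m^{-1}\sum_{j>m}\lambda_j\Big)\leqslant Cm. \tag{12}$$

By the Cauchy–Schwarz inequality, (10) and (9),

$$\langle X_i,u\rangle^2\leqslant4\chi_i\|\langle X,u\rangle\|_n^2,\qquad s(Z_i)^2\leqslant|\boldsymbol\alpha|^2\leqslant CN\|s(Z)\|_n^2.$$

Square the first inequality, multiply the second by $s(Z_i)^2$, and average over $i$. Using $(x+y)^4\leqslant8(x^4+y^4)$ and (11), we obtain the second bound in (6) with $\kappa_n=C(n^{-1}\sum_i\chi_i^2+N)$. By (12), $\kappa_n=O_p(m^2+N)$. □

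**Lemma 7** Assume C1–C4 and (4). Let $\beta^*$ be the orthogonal projection of $\beta_0$ on $H_m$, and put $w_i=\langle X_i,\beta_0-\beta^*\rangle+(g_0-g^*)(Z_i)$. Then

$$\|\beta_0-\beta^*\|^2=O_p(n^{-1}+m^{1-2b}),\qquad\|w\|_n=O_p(\delta_n).$$

**Proof of Lemma 7** We work on the event (8), whose derivation used only C1, C2 and (4). Let $Q$ be the projection on $H_m^\perp$. It commutes with $\widehat\Gamma$, so

$$\lambda_jQv_j=\widehat\Gamma Qv_j-Q\Delta v_j.$$

Since $\|\widehat\Gamma Qv_j\|\leqslant2\lambda_m\|Qv_j\|$, it follows that $\|Qv_j\|\leqslant2\|\Delta v_j\|/\lambda_j$ whenever $\lambda_j\geqslant4\lambda_m$. By C2, all other indices satisfy $j\geqslant cm$. Therefore

$$\|\beta_0-\beta^*\|=\|Q\beta_0\|\leqslant2\sum_{j\geqslant1}\frac{|\beta_{0j}|}{\lambda_j}\|\Delta v_j\|+\Big(\sum_{j\geqslant cm}\beta_{0j}^2\Big)^{1/2}.$$

The last term is $O(m^{1/2-b})$. The vector $\Delta v_j$ is a centered mean of $n$ copies of $\xi_jX$, so C1 gives $\mathsf E\|\Delta v_j\|^2\leqslant n^{-1}\mathsf E(\xi_j^2\|X\|^2)\leqslant C\lambda_j/n$. The first term thus has expectation at most $Cn^{-1/2}\sum_jj^{a/2-b}$, and this series converges by C3. This proves the first assertion. The second follows from

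$$\|w\|_n^2\leqslant2\langle Q\beta_0,\widehat\Gamma Q\beta_0\rangle+CN^{-2r}\leqslant4\lambda_m\|Q\beta_0\|^2+CN^{-2r}.\qquad\square$$

**Proof of Theorem 2** We first prove (5) under (4). Condition on $T_n$, which leaves the law of the errors unchanged. Let $V$ be the linear space of $n\times K$ arrays

$$h_{ik}=(b_k-b_{0k})+\langle X_i,\beta-\beta^*\rangle+(g-g^*)(Z_i),\qquad b_k\in\mathbb R,\quad\beta\in H_m,\quad g\in S_N,$$

with norm $\|\cdot\|_n$. Its dimension is $d\leqslant K+m+N$. Put $e_{ik}=\epsilon_i-b_{0k}$. The array $\widehat h$ of any minimizer of (2) minimizes over $V$ the convex function

$$L(h)=\frac1{nK}\sum_{i,k}\big\{\rho_{\tau_k}(e_{ik}-h_{ik}+w_i)-\rho_{\tau_k}(e_{ik})\big\}.$$

*The mean of $L$.* We have $\mathsf E\{L(h)\mid T_n\}=(nK)^{-1}\sum_{i,k}q_k(h_{ik}-w_i)$, where

$$q_k(x)=\mathsf E\{\rho_{\tau_k}(e_{1k}-x)-\rho_{\tau_k}(e_{1k})\}=\int_0^x\{F_\epsilon(b_{0k}+y)-\tau_k\}\,\mathrm dy.$$

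By C6, the integrand has the sign of $y$ and absolute value between $c\min(|y|,1)$ and $C|y|$. Hence $c\min(x^2,1)\leqslant q_k(x)\leqslant Cx^2$. For all real $x$ and $y$,

$$x^2-x^4\leqslant\min(x^2,1)\leqslant2\min\{(x-y)^2,1\}+2y^2.$$

So there are fixed constants $0<c_0\leqslant C_0$ such that

$$c_0(x^2-x^4)-C_0y^2\leqslant q_k(x-y)\leqslant C_0(x^2+y^2). \tag{13}$$

For a constant $M>0$, set

$$R=M\delta_n,\qquad\eta^2=\frac{c_0}{160\,C_0},\qquad\sigma=C_0\eta^2R^2=\frac{c_0R^2}{160}.$$

Let $\mathcal E_n$ be the event, determined by $T_n$, that (6) holds, $K\kappa_nR^2\leqslant1/2$ and $\|w\|_n\leqslant\eta R$. By Lemmas 6 and 7 and (4), $\liminf_n\mathsf P(\mathcal E_n)\to1$ as $M\to\infty$.

Fix a design in $\mathcal E_n$. Since $S_N$ contains the constants, (6) applies to each column of any $h\in V$. For $\|h\|_n\leqslant R$ it yields

$$\frac1{nK}\sum_{i,k}h_{ik}^4\leqslant K\kappa_n\|h\|_n^4\leqslant\frac12\|h\|_n^2.$$

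Averaging (13), we get

$$\begin{aligned}
\mathsf E\{L(h)\mid T_n\}&\leqslant2\sigma&&\text{if }\|h\|_n\leqslant\eta R,\\
\mathsf E\{L(h)\mid T_n\}&\geqslant c_0R^2/32-\sigma=4\sigma&&\text{if }R/4\leqslant\|h\|_n\leqslant R.
\end{aligned} \tag{14}$$

*Locating the minimizer.* Fix $h$ with $\|h\|_n\leqslant R$. Each $\rho_\tau$ is 1-Lipschitz, so $nL(h)$ is a sum of $n$ conditionally independent terms bounded by $\ell_i=K^{-1}\sum_k|h_{ik}-w_i|$. Moreover,

$$\sum_i\ell_i^2\leqslant n(\|h\|_n+\|w\|_n)^2\leqslant4nR^2.$$

By (14) and Hoeffding's inequality, the hypotheses of Lemma 5 hold with $t=3\sigma$ and

$$p_0=\exp\{-n\sigma^2/(8R^2)\}\leqslant\exp\{-c_1M^2(m+N)\},\qquad c_1=c_0^2/(8\cdot160^2).$$

If $c_1M^2>\ln(2/\eta)$, then $p_0\{1+(2/\eta)^{K+m+N}\}\to0$. Thus, uniformly over designs in $\mathcal E_n$, every minimizer satisfies $\|\widehat h\|_n<M\delta_n$ with conditional probability tending to one. Letting $M\to\infty$ gives $\|\widehat h\|_n=O_p(\delta_n)$.

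*The rates.* The first bound in (6), applied to the $k$th column of $\widehat h$, gives

$$\lambda_m\|\widehat\beta-\beta^*\|^2+\|\widehat g+\widehat b_k-g^*-b_{0k}\|^2=O_p(\delta_n^2).$$

Now (5) follows from $\lambda_m\sim m^{-a}$, Lemma 7 and $\|g^*-g_0\|\leqslant CN^{-r}$. Under (3) we have $\widehat g-g_0=\sum_k\theta_k(\widehat g+\widehat b_k-g_0-b_{0k})$, which gives the assertion about $\widehat g$.

Finally, let $m\sim n^{1/(a+2b)}$ and $N\sim n^{1/(2r+1)}$, so that $\delta_n^2\sim(m+N)/n$. Since $a+2b>2a+2>4$ and $r\geqslant1$, we have $m^{2a}=o(n)$, $m^2+N=o(n^{1/2})$ and $\delta_n^2=O(n^{-2/3})$. Hence (4) holds. Substituting

$$m^a\delta_n^2\sim n^{-(2b-1)/(a+2b)}+n^{-2b/(a+2b)+1/(2r+1)},\qquad\delta_n^2\sim n^{-2r/(2r+1)}+n^{-(a+2b-1)/(a+2b)}$$

into (5) completes the proof. □

**Proof of Corollary 3** Here $\zeta>2a+2>4$ and $\delta_n^2\sim n^{-(\zeta-1)/\zeta}$. So (4) holds, and Theorem 2 applies. □

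**Proof of Proposition 4** The bounds (7)–(10) and (12) were obtained without C7′. Apply (7) to

$$W=\big((\Gamma+\lambda_mI)^{-1/2}X,\ N^{1/2}\boldsymbol\pi(Z)\big)\in H\oplus\mathbb R^N.$$

By (12) and (4), $\mathsf E\|W\|^4\leqslant C(m+N)^2=o(n)$, so the deviation in (7) is $o_p(1)$. Evaluate its quadratic form at $((\Gamma+\lambda_mI)^{1/2}u,\ N^{-1/2}\boldsymbol\alpha)$ and use (9) and (10). Uniformly in $u\in H_m$ and $s=\boldsymbol\alpha^{\mathsf T}\boldsymbol\pi$, this gives

$$\Big|\|\langle X,u\rangle+s(Z)\|_n^2-\mathsf E\{\langle X,u\rangle+s(Z)\}^2\Big|\leqslant o_p(1)\big\{\|\langle X,u\rangle\|_n^2+\|s(Z)\|_n^2\big\},$$

where $u$ and $s$ are held fixed in the expectation. By hypothesis, that expectation is at least $\gamma_0\langle u,\Gamma u\rangle$. The case $s=0$ shows that $\langle u,\Gamma u\rangle\geqslant\{1-o_p(1)\}\|\langle X,u\rangle\|_n^2$.

For given $u$, the spline that minimizes $\|\langle X,u\rangle+s(Z)\|_n$ is obtained by orthogonal projection, so it satisfies $\|s(Z)\|_n\leqslant\|\langle X,u\rangle\|_n$. Therefore, uniformly in $u\in H_m$,

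$$\min_{s\in S_N}\|\langle X,u\rangle+s(Z)\|_n^2\geqslant\{\gamma_0-o_p(1)\}\|\langle X,u\rangle\|_n^2.$$

This gives C7′ with $\gamma=\gamma_0/2$. □
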